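# Order-Optimal Tracking for Distributed Strongly Concave Network Utility Maximization over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under fading, a distributed algorithm for network utility maximization (NUM) has to follow a moving optimum. Chen, Lau and Cheng obtained tracking errors of order $\rho/(1-\beta)$, where $\rho$ is the mean number of channel transitions per update, by assuming that a primal-dual iteration contracts with modulus $\beta$. We drop the contraction assumption and determine the best possible order of the allocation error. Our setting has strongly concave utilities and additive, concave, Lipschitz constraints that admit Lagrange multipliers. Let $\delta$ measure the sensitivity of the optimum to the links, let $A\ge\delta$ be the normalized range of the multipliers, and let $\omega=\rho A/\delta$. For $\omega\le1$, a new synchronous algorithm tuned to the problem constants has mean-square error (MSE) $\mathcal O(\delta^2\omega)$ and expected absolute error $\mathcal O(\delta\omega\sqrt{\log(2/\omega)})$. For $1\le\omega\le(A/\delta)^3$, the errors are $\mathcal O(\delta^2\omega^{2/3})$ and $\mathcal O(\delta\omega^{1/3})$. The hidden constants are absolute. No distributed algorithm has a better worst-case order, even with unlimited messages and computation. As an example, we treat flow control with bounded degrees, capacities and marginal utilities over $L\ge52$ independently fading links, each making $q\le1/2$ transitions per update on average. The optimal worst-case MSE per link is $\Theta(\min\{q\sqrt L,\,q^{2/3}\})$.**

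## I. Introduction

Network utility maximization (NUM) allocates rates and powers by letting neighboring nodes exchange prices [2], [3]. Each exchange takes time, and in a wireless network the channel state information (CSI) changes while the exchanges go on. Chen, Lau and Cheng [1] studied this effect for the primal-dual scaled gradient algorithm (PDSGA) under a finite state Markov channel (FSMC). Let $\overline T$ be the update period, $\overline N$ the mean sojourn time of the global CSI, and $\beta<1$ a contraction modulus of the iteration. Their Theorems 1 and 2 bound the probability of leaving a limit region, the expected absolute error (EAE) and the mean-square error (MSE). To leading order, all three bounds are multiples of $\overline T/((1-\beta)\overline N)$. This leaves three questions.

- **Is contraction needed?** The Lagrangian is linear in the prices, and the optimal prices need not be unique. In fact, the contraction condition of [1] fails whenever primal and dual variables are scaled separately (Section II-D).
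- **What is the smallest achievable error?** The factor $1/(1-\beta)$ can be very large. An upper bound does not tell us whether this factor comes from the algorithm or from the problem.
- **What happens in a large network?** With many independently fading links, some link changes during almost every update period. Bounds in terms of $\overline T/\overline N$ then say little, however slow each link is.

Much of the later work also rests on linear convergence; see the survey [4]. Chen and Lau [5] use control theory to obtain errors proportional to the variation rate of the CSI. In [6] and [7], the Lagrangian is regularized to restore contraction, which displaces the point being tracked. For contractive algorithms, [8] bounds the cumulative squared error by the squared path length times $(1-\beta)^{-2}$, plus an initial term, and shows that this is tight over that class. For smooth strongly convex minimization with bounded drift, Madden, Becker and Dall'Anese [9] show that the best first-order tracking error scales as the square root of the condition number. They attain it by running an accelerated method on a frozen copy of the problem. For centralized online learning with $S$ constraint switches in $n$ rounds, [10] gives cumulative violation $\mathcal O(\sqrt{Sn})$ by detecting changes. To our knowledge, none of this work determines the best tracking error of distributed NUM.

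In this paper, we answer the three questions for strongly concave utilities and additive constraints, under assumptions (A1)–(A4) below. We replace the PDSGA by an algorithm that combines computations on CSI snapshots of geometrically increasing age. For slow fading, its region stability and MSE bounds for the allocation are linear in $\overline T/\overline N$, with no factor corresponding to $1/(1-\beta)$. In the EAE, that factor becomes the square root of a logarithm, and it stays finite when there is no contraction at all. We prove matching worst-case lower bounds against all distributed algorithms. For flow control with bounded parameters, we show that the best size-independent MSE per link is the $2/3$ power of the per-link switching rate.

Several ingredients are borrowed. Accelerated dual decomposition for static NUM is analyzed in [11], and we use the accelerated step of [12]. Weighted summability of the errors of accelerated methods is known from [13], [14]. Freezing the data is the idea of [9], and for fast fading our algorithm reduces to it. Telescoping over accuracy levels comes from multilevel Monte Carlo [15]. Parallel copies on geometric scales appear in [16], [17], and stored message histories in [18]. Our lower bounds use propagation delay on paths, as in [19], and an encoding of Boolean circuits by linear constraints, as in [20]. The contributions here are the multilevel tracking scheme, its analysis, and the instances that prove it optimal.

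Section II gives the model. Section III presents the algorithm and its error bounds. Section IV gives the lower bounds and the flow control example. Section V compares the results with earlier ones, and Section VI concludes. The proofs are in the appendices.

*Notations*: $\|\cdot\|$ is the Euclidean norm, $\succeq$ is the componentwise order, and $[\cdot]^+$ is the projection onto the nonnegative orthant. We write $\|\mathbf h-\mathbf h'\|_0$ for the number of links whose states differ, and $\log_2^+u=\max\{0,\log_2u\}$. Unless stated otherwise, $\mathcal O$ and $\Theta$ hide absolute constants.

## II. System Model

This section defines the optimization problem, the fading and signaling models, and the flow control example.

### A. NUM with Time-Varying CSI

The network has $K$ nodes joined by a signaling graph, and $L$ fading links. The global CSI $\mathbf h=(h_1,\dots,h_L)$ takes finitely many values.

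*Problem 1 (General NUM):* In channel state $\mathbf h$,

$$\begin{array}{cl}\text{maximize}& f(\mathbf x;\mathbf h)=\sum_{k=1}^K f_k(\mathbf x_k;\mathbf h)\\ \text{subject to}&\mathbf g(\mathbf x;\mathbf h)=\sum_{k=1}^K\mathbf g_k(\mathbf x_k;\mathbf h)\succeq\mathbf 0,\quad \mathbf x\in\mathcal X(\mathbf h)=\prod_k\mathcal X_k(\mathbf h).\end{array}\tag{1}$$

The Lagrangian is $\mathcal L=f+\boldsymbol\lambda^T\mathbf g$, and we call the multipliers $\boldsymbol\lambda\succeq\mathbf 0$ prices. We assume the following for every $\mathbf h$.

- (A1) $\mathcal X(\mathbf h)$ is closed and convex. On this set, $f$ is continuous and $\mu$-strongly concave, the components of $\mathbf g$ are concave, and $\mathbf g$ is $G$-Lipschitz.
- (A2) $\mathcal L$ has a saddle point, as it does under Slater's condition. The optimal allocation is $\mathbf x^*(\mathbf h)$, and the set of optimal prices is $\Lambda^*(\mathbf h)$.
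- (A3) $f_k$, $\mathbf g_k$ and $\mathcal X_k$ depend only on links that node $k$ observes. Each constraint has an owner node, equal or adjacent to every node that contributes to it.

Let $\mathbf x(\boldsymbol\lambda;\mathbf h)$ be the maximizer of $\mathcal L$ over $\mathcal X(\mathbf h)$. Each node computes its own part of this vector. The dual function and dual gap are

$$\Psi(\boldsymbol\lambda;\mathbf h)=\max_{\mathbf x\in\mathcal X(\mathbf h)}\mathcal L(\mathbf x,\boldsymbol\lambda;\mathbf h),\qquad \Gamma(\boldsymbol\lambda;\mathbf h)=\Psi(\boldsymbol\lambda;\mathbf h)-f(\mathbf x^*(\mathbf h);\mathbf h).\tag{2}$$

Fix a starting price $\boldsymbol\lambda^\circ\succeq\mathbf 0$. Choose $\delta,R>0$ such that, for all $\mathbf h$ and $\mathbf h'$,

$$\|\mathbf x^*(\mathbf h)-\mathbf x^*(\mathbf h')\|^2\le\delta^2\|\mathbf h-\mathbf h'\|_0,\qquad \operatorname{dist}(\boldsymbol\lambda^\circ,\Lambda^*(\mathbf h))\le R.\tag{3}$$

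Such constants exist because the state space is finite. Put $\ell=G^2/\mu$ and $A=GR/\mu$, enlarging $R$ if necessary so that $A\ge\delta$.

The *dual condition number* is any $\chi\in[1,\infty]$ such that

$$\operatorname{dist}(\boldsymbol\lambda,\Lambda^*(\mathbf h))^2\le\frac{2\chi}{\ell}\,\Gamma(\boldsymbol\lambda;\mathbf h)\tag{4}$$

for all $\mathbf h$ and all $\boldsymbol\lambda\succeq\mathbf 0$ within distance $R$ of $\Lambda^*(\mathbf h)$. The value $\chi=\infty$ is always allowed and imposes no condition.

### B. Channel and Signaling Model

Messages are exchanged in synchronous *rounds*, one every $\overline T$ slots. The upper bounds need only the following property of the fading.

- (A4) $\{\mathbf h(t)\}$ is stationary, and $\overline T\,\mathbb E\|\mathbf h(t+1)-\mathbf h(t)\|_0\le\rho$ for some $\rho>0$.

The lower bounds use the channel model of [1], which we call the *independent FSMC*. The links evolve independently and start in their stationary laws. Each link walks on a cycle of states, moving to each of its two neighbors with probability $\varepsilon$ per slot. In this model we take

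$$q=2\varepsilon\overline T,\qquad\rho=Lq.\tag{5}$$

The mean sojourn time is $\overline N=1/(1-(1-2\varepsilon)^L)$, so $\overline T/\overline N\le\rho\le2\overline T/\overline N$ whenever $\overline N\ge2$.

The results depend on two dimensionless numbers,

$$\kappa=A/\delta\ge1,\qquad\omega=\kappa\rho.\tag{6}$$

We call the fading *slow* if $\omega\le1$ and *fast* if $\omega\ge1$.

*Definition 1 (Distributed Algorithm):* In each round, every node may send arbitrary messages to its neighbors, which can use them $\overline T$ slots later. The messages and the allocation $\mathbf x_k(t)$ of node $k$ are functions of the CSI it has observed, the messages it has received, and randomness independent of the channel. These functions may depend on the whole problem description and on the channel law.

*Definition 2 (Tracking Errors):* Let $E(t)=\|\mathbf x(t)-\mathbf x^*(\mathbf h(t))\|$. Then $\mathrm{EAE}=\mathbb E\,E(t)$ and $\mathrm{MSE}=\mathbb E\,E(t)^2$. All bounds below refer to the steady state, meaning that they hold for every sufficiently large $t$.

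### C. Flow Control over Fading Links

*Problem 2 (Flow Control):* Let $\mathcal R_l$ be the set of flows that use link $l$. The problem is

$$\underset{0\le x_k\le\bar x_k}{\text{maximize}}\ \sum_kU_k(x_k)\quad\text{subject to}\quad\sum_{k\in\mathcal R_l}x_k\le c_l(h_l),\quad l=1,\dots,L.\tag{7}$$

The nodes are the sources and the links. Link $l$ observes $h_l$, and each source is adjacent to the links it uses. We call an instance *$B$-bounded* if the following hold:

- Each $U_k$ is $(1/B)$-strongly concave, with $0\le U_k'\le B$ on $[0,\bar x_k]$.
- The capacities satisfy $0<c_l\le B$.
- Each flow uses at most $B$ links, and each link carries at most $B$ flows.

### D. The Contraction Condition

For $\mathbf y=(\mathbf x,\boldsymbol\lambda)$ and $\mathbf F=(\nabla_{\mathbf x}\mathcal L,-\nabla_{\boldsymbol\lambda}\mathcal L)$, the PDSGA is

$$\mathbf y\leftarrow[\mathbf y+\mathbf D\mathbf F(\mathbf y)]^+,\qquad\mathbf D=\operatorname{diag}(\mathbf D_{\mathbf x},\mathbf D_{\boldsymbol\lambda}).\tag{8}$$

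Condition (19) of [1] asks that $\|\mathbf I+\mathbf D\nabla\mathbf F\|\le\beta<1$ everywhere. The dual-dual block of $\nabla\mathbf F$ is zero, so the dual-dual block of $\mathbf I+\mathbf D\nabla\mathbf F$ is the identity. The norm is therefore at least one for every scaling of the form (8).

Contraction may still hold in another norm, or for scalings that mix primal and dual variables as in [1, Sec. IV]. It is impossible when the optimal prices are not unique.

## III. Multilevel Tracking and Error Analysis

We first build a solver for a fixed channel state. We then combine delayed copies of it and bound the resulting error.

### A. A Static Solver with Square-Summable Errors

Fix $\mathbf h$ and an integer $m\ge1$. The solver runs in phases $j=0,1,\dots$, and phase $j$ has $m_j=2^jm$ steps. It starts from $\boldsymbol\lambda_0=\mathbf z_0=\mathbf s_j$, where $\mathbf s_0=\boldsymbol\lambda^\circ$. For $i=1,\dots,m_j$, with $\theta_i=2/(i+1)$, it computes

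$$\begin{aligned}\mathbf u_i&=(1-\theta_i)\boldsymbol\lambda_{i-1}+\theta_i\mathbf z_{i-1},\\ \mathbf z_i&=\Big[\mathbf z_{i-1}-\frac{i}{2\ell}\,\mathbf g\big(\mathbf x(\mathbf u_i;\mathbf h);\mathbf h\big)\Big]^+,\\ \boldsymbol\lambda_i&=(1-\theta_i)\boldsymbol\lambda_{i-1}+\theta_i\mathbf z_i.\end{aligned}\tag{9}$$

The phase returns the price $\mathbf p_j(\mathbf h)=\boldsymbol\lambda_{m_j}$ and the allocation $\boldsymbol\phi_j(\mathbf h)=\mathbf x(\mathbf p_j;\mathbf h)$. The next phase starts from $\mathbf s_{j+1}=(\boldsymbol\lambda_{m_j}+\mathbf z_{m_j})/2$.

By (A3), a step takes two rounds: the owners send prices, and the nodes return their contributions to the constraints. One further round delivers $\mathbf p_j$. Hence $\boldsymbol\phi_0,\dots,\boldsymbol\phi_j$ are all available within $n_j=6m_j$ rounds.

*Lemma 1 (Errors of the Static Solver):* Assume (A1) and (A2), and let $e_j(\mathbf h)=\|\boldsymbol\phi_j(\mathbf h)-\mathbf x^*(\mathbf h)\|$. For every $\mathbf h$,

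$$m_je_j\le2A,\qquad\sum_{j\ge0}(m_je_j)^2\le8A^2.\tag{10}$$

If $\chi<\infty$ and $j_0$ is the first index with $m_{j_0}\ge2\sqrt\chi$, then

$$m_je_j\le2A\cdot2^{-(j-j_0)/2}\qquad\text{for }j\ge j_0.\tag{11}$$

*Proof:* See Appendix A. ■

### B. The Multilevel Snapshot Algorithm

One would like to restart the solver at every channel transition, but distant nodes do not know that a transition has occurred. The *multilevel snapshot algorithm* (MSA) uses a fixed schedule instead. Set

$$m=\big\lceil\kappa\min\{1,\omega^{-1/3}\}\big\rceil,\qquad J=\min\{j\ge0:\ n_j\rho\ge1\}.\tag{12}$$

Levels $j=0,\dots,J$ run in parallel. Level $j$ divides time into blocks of $n_j$ rounds. At the start of a block, every node records its local CSI. During the block, the network runs phases $0,\dots,j$ on this snapshot, starting from $\boldsymbol\lambda^\circ$.

At slot $t$, the last completed block of level $j$ began at

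$$t_j=\big(\lfloor t/(n_j\overline T)\rfloor-1\big)\,n_j\overline T.$$

Each node forms its own part of

$$\widehat{\mathbf x}(t)=\boldsymbol\phi_0(\mathbf h(t_0))+\sum_{j=1}^J\big[\boldsymbol\phi_j(\mathbf h(t_j))-\boldsymbol\phi_{j-1}(\mathbf h(t_j))\big].\tag{13}$$

The allocation $\mathbf x(t)$ is the projection of $\widehat{\mathbf x}(t)$ onto $\mathcal X(\mathbf h(t))$, which is also computed locally. The first term of (13) is coarse and recent, and the corrections become smaller as they become older. The algorithm does not use $\chi$.

*Lemma 2 (From Static Errors to Tracking Errors):* Assume (A4) and $n_J\rho\ge1$. Let $\mathbf x^*,\boldsymbol\phi_0,\dots,\boldsymbol\phi_J$ be arbitrary functions of the CSI, with $e_j=\|\boldsymbol\phi_j-\mathbf x^*\|$. Then (13) satisfies

$$\mathbb E\,\|\widehat{\mathbf x}(t)-\mathbf x^*(\mathbf h(t_0))\|\le5\rho\max_{\mathbf h}\sum_{j=0}^Jn_je_j(\mathbf h).\tag{14}$$

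*Proof:* See Appendix B. ■

*Remark 1 (Signaling Overhead):* Give each level its own logical channel. A node may omit any message equal to the one it sent at the same position of the previous block. Level $j$ is then silent whenever two consecutive snapshots agree, which fails with probability at most $n_j\rho$. The mean number of transmitting levels is thus at most $1+\sum_{j<J}n_j\rho<3$, and the peak is $J+1$. This saving requires storing $\mathcal O(n_J)$ messages per neighbor.

### C. Region Stability

The limit region of [1] is a union of balls around all the equilibria, with radius equal to their diameter. We use a ball of arbitrarily small radius around the current optimal allocation.

*Theorem 1 (Region Stability of the MSA):* Assume (A1)–(A4) and $\rho\le\kappa^2$. For every $0<r\le\delta$,

$$\Pr\{E(t)>r\}\le\frac{192\,\rho A}{r}.\tag{15}$$

*Proof:* See Appendix C. ■

*Remark 2 (Constraint Outage):* If some component of $\mathbf g(\mathbf x(t);\mathbf h(t))$ is below $-\epsilon$, then $E(t)>\epsilon/G$. Suppose the constraints of Problem 1 include a backoff margin $0<\epsilon\le G\delta$. Then the probability of an outage anywhere in the network is at most $192\rho AG/\epsilon$.

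### D. Order of the Tracking Errors

For $\omega\le1$, define

$$H=1+\log_2^+\min\Big\{\frac1\omega,\ \frac{\sqrt\chi}{\kappa}\Big\}\le\log_2\frac2\omega .$$

*Theorem 2 (EAE and MSE of the MSA):* Assume (A1)–(A4) and $\rho\le\kappa^2$. If $\omega\le1$, then

$$\mathrm{EAE}=\mathcal O\big(\rho A\sqrt H\big),\qquad\mathrm{MSE}=\mathcal O(\rho A\delta).\tag{16}$$

If $\omega\ge1$, then

$$\mathrm{EAE}=\mathcal O\big(\delta\omega^{1/3}\big),\qquad\mathrm{MSE}=\mathcal O\big(\delta^2\omega^{2/3}\big).\tag{17}$$

*Proof:* See Appendix C. ■

### E. The Contractive Case

The next lemma relates $\chi$ to a contraction modulus. It also covers the prices, which [1] includes in its error.

*Lemma 3 (Contraction and Price Tracking):* Assume (A1)–(A4).

(a) Let $\mathcal X$ be the nonnegative orthant, and let $f$ and $\mathbf g$ be differentiable. Let $\mathbf D$ be positive and diagonal, with dual entries at most $\alpha$. Suppose that, in each channel state, there is a saddle point such that (8) shrinks the distance to it from every $\mathbf y\succeq\mathbf 0$ by a factor $\beta<1$. The distance may be measured in any norm with $\|\cdot\|\le\|\cdot\|_\star\le\eta\|\cdot\|$. Then the optimal prices are unique, and (4) holds with

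$$\sqrt\chi=\frac{\eta\max\{1,\alpha\ell\}}{1-\beta}.$$

(b) Suppose that the optimal prices are unique, $\chi<\infty$ and $\omega\le1$. Estimate the prices by (13) with $\mathbf p_j$ in place of $\boldsymbol\phi_j$. This estimate has EAE $\mathcal O(\rho R(\kappa+\sqrt\chi))$ and MSE $\mathcal O(\rho R^2(\kappa+\sqrt\chi)\log(2\chi))$.

*Proof:* See Appendix D. ■

*Remark 3 (Dependence on the Contraction Modulus):* In the setting of Lemma 3(a), the MSA gives errors linear in $\rho$ for the whole primal-dual vector, as in [1]. For the allocation, with the other constants fixed, the factor $1/(1-\beta)$ disappears from the MSE and from the region probability. In the EAE it becomes at most of order $\sqrt{\log(2/(1-\beta))}$.

## IV. Limits of Distributed Tracking

We now show that the orders in Section III cannot be improved. The proofs use only the fact that information travels one hop per round.

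### A. Lower Bounds for All Distributed Algorithms

Consider the independent FSMC with four states per link. The *bit* of a link is the parity of its state index, so every transition flips it.

*Lemma 4 (Cost of Propagation Delay):* Let $q\le1/2$, and let $b(t)$ be the modulo-two sum of the bits of $s$ given links. Suppose a subvector $\mathbf x_W$ has optimal value $b(t)\mathbf v$ for a fixed vector $\mathbf v$. Suppose also that the nodes holding $\mathbf x_W$ are at least $d$ hops from every node that observes one of the $s$ links. Then every distributed algorithm satisfies

$$\Pr\Big\{\|\mathbf x_W(t)-b(t)\mathbf v\|\ge\tfrac12\|\mathbf v\|\Big\}\ge\tfrac14\min\{1,sdq\}.\tag{18}$$

*Proof:* See Appendix E. ■

*Theorem 3 (Order Optimality of the MSA):* Fix $\overline T\ge1$, $A\ge\delta>0$, $0<\rho\le\kappa^2$ and $64\kappa^2\le\chi\le\infty$. Consider instances of Problem 1 that satisfy (A1)–(A4) with these constants and have quadratic utilities, linear constraints and an independent FSMC.

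(a) For each bound of Theorem 2, in its range of $\omega$, there is an instance on which every distributed algorithm has an error of at least that order.

(b) Let $\chi=\infty$, $\omega\le1$ and $0<r\le\delta/25$. There is an instance on which every distributed algorithm satisfies

$$\Pr\{E(t)>r\}\ge\frac14\min\Big\{1,\frac{\rho A}{200r}\Big\}.$$

*Proof:* See Appendix E. ■

*Remark 4 (The Logarithm Is Necessary):* Fix $A$ and $\delta$, let $\chi=\infty$, and let $\rho\to0$. The optimal worst-case MSE has order $\rho$, while the optimal worst-case EAE has order $\rho\sqrt{\log(1/\rho)}$. So the linear law of [1] holds uniformly over this class for the MSE, but not for the EAE.

### B. Example: Flow Control in Networks of Any Size

The instances behind Theorem 3 have few fading links compared with their size, and they are not flow control problems. The next theorem shows that the MSE bound remains sharp for Problem 2.

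*Theorem 4 (Optimal MSE for Flow Control):* Fix $B\ge18$. Let $L\ge52$, and let the links follow the independent FSMC with $0<q\le1/2$. On every $B$-bounded instance of Problem 2, the MSA achieves

$$\frac{\mathrm{MSE}}L=\mathcal O\Big(B^6\min\big\{q\sqrt L,\ q^{2/3}\big\}\Big).\tag{19}$$

Conversely, there is a $B$-bounded instance with $L$ links on which every distributed algorithm has $\mathrm{MSE}/L\ge c\min\{q\sqrt L,q^{2/3}\}$, where $c>0$ is an absolute constant.

*Proof:* See Appendix F. ■

*Remark 5 (Update Period versus Network Size):* Fix $B$. To keep the MSE per link below a small target $\zeta$ in networks of every size, it is necessary and sufficient that $\varepsilon\overline T$ be at most of order $\zeta^{3/2}$. This holds even when the global CSI changes in almost every slot.

## V. Comparisons and Discussion

Table I lists the orders for slow fading. The second row is the bound obtained from a single frozen snapshot, the approach of [9], combined with Lemma 1. It comes from minimizing $A/m+\delta\rho m$ and $A^2/m^2+\delta^2\rho m$ over $m$.

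**Table I. Orders of the tracking errors for $\omega\le1$**

| Method | Needs contraction | EAE | MSE |
|---|---|---|---|
| PDSGA [1] (primal-dual vector, leading order) | yes | $\propto\rho/(1-\beta)$ | $\propto\rho/(1-\beta)$ |
| Single snapshot | no | $\delta\omega^{1/2}$ | $\delta^2\omega^{2/3}$ |
| MSA (Theorem 2) | no | $\delta\omega\sqrt H$ | $\delta^2\omega$ |
| Lower bound for $\chi\ge64\kappa^2$ (Theorem 3) | n/a | $\delta\omega\sqrt H$ | $\delta^2\omega$ |

The weak dependence on $\chi$ does not conflict with the square-root lower bound of [9]. That bound concerns the variable being optimized, which here is the price, and a factor $\sqrt\chi$ does appear in Lemma 3(b). The allocation is easier to track because it is insensitive to the price directions that converge slowly.

The results have the following limits.

- The upper bounds are for the MSA. We make no new tracking claim for the PDSGA itself.
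- The MSA needs a common clock, exact local maximization, and the constants $\mu,G,R,\delta,\rho$.
- Our standing assumptions ask for strong concavity and additive Lipschitz constraints, where [1] asks for strict concavity and general smooth concave constraints. The power allocation example of [1] is covered only after strongly concave terms in the power and link-rate variables are added.
- The lower bounds are worst-case statements. Their networks depend on the parameters, including the fading rate.

## VI. Conclusions

For strongly concave NUM with additive constraints, tracking the optimal allocation does not require a contraction. A telescoping sum over delayed snapshots gives region stability and MSE bounds that are linear in the switching rate under slow fading. It loses only the square root of a logarithm in the EAE. Propagation delay makes these orders unavoidable in the worst case. For bounded flow control, it also fixes the size-independent exponent of the MSE at $2/3$.

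## Appendix A: Proof of Lemma 1

We suppress $\mathbf h$. For $\boldsymbol\lambda\succeq\mathbf 0$ and $\mathbf x\in\mathcal X$, strong concavity gives

$$\mathcal L(\mathbf x,\boldsymbol\lambda)\le\Psi(\boldsymbol\lambda)-\tfrac\mu2\|\mathbf x-\mathbf x(\boldsymbol\lambda)\|^2.\tag{20}$$

Since $\mathcal L(\mathbf x^*,\boldsymbol\lambda)\ge f(\mathbf x^*)$, it follows that

$$\|\mathbf x(\boldsymbol\lambda)-\mathbf x^*\|^2\le2\Gamma(\boldsymbol\lambda)/\mu.\tag{21}$$

For $\mathbf u\succeq\mathbf 0$, define the affine function

$$\psi_{\mathbf u}(\boldsymbol\lambda)=\mathcal L(\mathbf x(\mathbf u),\boldsymbol\lambda)=\Psi(\mathbf u)+\mathbf g(\mathbf x(\mathbf u))^T(\boldsymbol\lambda-\mathbf u).$$

Let $\xi=\|\mathbf x(\boldsymbol\lambda)-\mathbf x(\mathbf u)\|$. Apply (20) at the price $\mathbf u$, and use the Lipschitz property of $\mathbf g$:

$$\Psi(\boldsymbol\lambda)=\mathcal L(\mathbf x(\boldsymbol\lambda),\mathbf u)+\mathbf g(\mathbf x(\boldsymbol\lambda))^T(\boldsymbol\lambda-\mathbf u)\le\psi_{\mathbf u}(\boldsymbol\lambda)-\tfrac\mu2\xi^2+G\xi\|\boldsymbol\lambda-\mathbf u\|.$$

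Maximizing the right side over $\xi$ gives the second inequality in

$$\psi_{\mathbf u}(\boldsymbol\lambda)\le\Psi(\boldsymbol\lambda)\le\psi_{\mathbf u}(\boldsymbol\lambda)+\tfrac\ell2\|\boldsymbol\lambda-\mathbf u\|^2.\tag{22}$$

The first follows from the definition of $\Psi$.

*One phase.* Let $D_j=\operatorname{dist}(\mathbf s_j,\Lambda^*)$, and let $\boldsymbol\lambda^*$ be the point of $\Lambda^*$ nearest to $\mathbf s_j$. Put $W_i=i(i+1)/4$. Then

$$W_i\boldsymbol\lambda_i=W_{i-1}\boldsymbol\lambda_{i-1}+\tfrac i2\mathbf z_i,\qquad\boldsymbol\lambda_i-\mathbf u_i=\theta_i(\mathbf z_i-\mathbf z_{i-1}),\qquad W_i\theta_i^2\le1.$$

Hence, by (22),

$$W_i\Psi(\boldsymbol\lambda_i)\le W_{i-1}\Psi(\boldsymbol\lambda_{i-1})+\tfrac i2\psi_{\mathbf u_i}(\mathbf z_i)+\tfrac\ell2\|\mathbf z_i-\mathbf z_{i-1}\|^2.$$

The point $\mathbf z_i$ minimizes the $\ell$-strongly convex function $\frac i2\psi_{\mathbf u_i}(\mathbf z)+\frac\ell2\|\mathbf z-\mathbf z_{i-1}\|^2$ over $\mathbf z\succeq\mathbf 0$. The last two terms above are therefore at most

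$$\tfrac i2\Psi(\boldsymbol\lambda^*)+\tfrac\ell2\|\boldsymbol\lambda^*-\mathbf z_{i-1}\|^2-\tfrac\ell2\|\boldsymbol\lambda^*-\mathbf z_i\|^2.$$

Summing over the steps gives

$$W_i\Gamma(\boldsymbol\lambda_i)+\tfrac\ell2\|\mathbf z_i-\boldsymbol\lambda^*\|^2\le\tfrac\ell2D_j^2.$$

Define $\gamma_j\ge0$ by $\gamma_j^2=m_j^2\Gamma(\mathbf p_j)/(2\ell)$. Then $\|\mathbf z_{m_j}-\boldsymbol\lambda^*\|^2\le D_j^2-\gamma_j^2$, and in particular $\gamma_j\le D_j$. Since $\mathbf p_j$ is a convex combination of the $\mathbf z_i$, we also have $\operatorname{dist}(\mathbf p_j,\Lambda^*)\le D_j$.

*Successive phases.* The squared distance to the convex set $\Lambda^*$ is convex, so

$$D_{j+1}^2\le\tfrac12(D_j^2-\gamma_j^2)+\tfrac12\operatorname{dist}(\mathbf p_j,\Lambda^*)^2\le D_j^2-\tfrac12\gamma_j^2.\tag{23}$$

Thus $\gamma_j\le D_j\le R$ and $\sum_j\gamma_j^2\le2R^2$. By (21), $m_je_j\le2(G/\mu)\gamma_j$. This proves (10).

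If $\chi<\infty$, then (4) gives

$$m_j\operatorname{dist}(\mathbf p_j,\Lambda^*)\le2\sqrt\chi\,\gamma_j.\tag{24}$$

For $j\ge j_0$, this distance is at most $\gamma_j$. The first inequality of (23) then gives $D_{j+1}^2\le D_j^2/2$. Hence $\gamma_j\le D_j\le R\,2^{-(j-j_0)/2}$, which proves (11). ■

## Appendix B: Proof of Lemma 2

Let $\mathbf e_j=\boldsymbol\phi_j-\mathbf x^*$ and $\mathbf w=\widehat{\mathbf x}(t)-\mathbf x^*(\mathbf h(t_0))$. Regrouping (13) gives

$$\mathbf w=\sum_{j=0}^{J-1}\big[\mathbf e_j(\mathbf h(t_j))-\mathbf e_j(\mathbf h(t_{j+1}))\big]+\mathbf e_J(\mathbf h(t_J)).\tag{25}$$

The difference $t_j-t_{j+1}$ equals $n_j\overline T$ or $2n_j\overline T$. Write the $j$th bracket as a sum of one-slot increments. By stationarity, its expected norm is at most

$$2n_j\overline T\;\mathbb E\Big[\big(e_j(\mathbf h(0))+e_j(\mathbf h(1))\big)\,\mathbb 1\{\mathbf h(0)\ne\mathbf h(1)\}\Big].$$

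Let $S=\max_{\mathbf h}\sum_{j\le J}n_je_j(\mathbf h)$. Sum over $j$ inside the expectation, and use $\overline T\Pr\{\mathbf h(0)\ne\mathbf h(1)\}\le\rho$. The brackets then contribute at most $4\rho S$. The last term of (25) has norm at most $S/n_J\le\rho S$. ■

## Appendix C: Proofs of Theorems 1 and 2

Let $\Delta=\|\mathbf x^*(\mathbf h(t_0))-\mathbf x^*(\mathbf h(t))\|$. Projection onto $\mathcal X(\mathbf h(t))$ does not increase the error, so $E(t)\le\Delta+\|\mathbf w\|$.

We have $t-t_j<2n_j\overline T$. By (3) and (A4), and because $\sqrt k\le k$ for integers $k\ge0$,

$$\mathbb E\Delta\le2n_0\rho\,\delta,\qquad\mathbb E\Delta^2\le2n_0\rho\,\delta^2.\tag{26}$$

By (10), $e_j\le12A/n_j$. Hence (25) always gives $\|\mathbf w\|\le r_0$, where $r_0=48A/n_0$.

Suppose the CSI is constant on $[t_j,t]$ for some $j\le J$. Then $\Delta=0$, and the brackets of (25) with index below $j$ vanish. In that case $\Delta+\|\mathbf w\|\le48A/n_j$. The CSI fails to be constant on $[t_j,t]$ with probability at most $2n_j\rho$.

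For $0<r\le r_0$, take the least $j\ge0$ with $48A/n_j\le r$. Then $n_j\le96A/r$. If $j\le J$, we obtain

$$\Pr\{\Delta+\|\mathbf w\|>r\}\le192\rho A/r.\tag{27}$$

If $j>J$, the right side is at least $2n_j\rho\ge1$, so (27) holds as well.

*Proof of Theorem 1.* If $\omega\le1$, then $6\kappa\le n_0\le12\kappa$, so $4\delta\le r_0\le8\delta$ and (27) gives (15). If $\omega\ge1$, the right side of (15) exceeds one. ■

*Proof of Theorem 2.* First let $\omega\le1$. By (26), $\mathbb E\Delta\le24\rho A$ and $\mathbb E\Delta^2\le24\rho A\delta$. By (27),

$$\mathbb E\|\mathbf w\|^2=\int_0^{r_0}2r\Pr\{\|\mathbf w\|>r\}\,dr\le384\rho Ar_0\le3072\rho A\delta.$$

This proves the MSE bound in (16).

For the EAE, put $j_0=\infty$ if $\chi=\infty$. Since $m_j\ge2^j\kappa$, we have

$$J\le\log_2(1/\omega),\qquad j_0\le2+\log_2^+(\sqrt\chi/\kappa).$$

Thus $\min\{J+1,j_0\}\le H+1\le2H$. Apply Cauchy–Schwarz and (10) to the indices below $j_0$, and (11) to the others:

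$$\sum_{j=0}^Jm_je_j(\mathbf h)\le4A\sqrt H+7A.$$

Lemma 2 now gives $\mathbb E\|\mathbf w\|=\mathcal O(\rho A\sqrt H)$, which completes (16).

Now let $\omega\ge1$. The condition $\rho\le\kappa^2$ means $\kappa\omega^{-1/3}\ge1$, so $\kappa\omega^{-1/3}\le m\le2\kappa\omega^{-1/3}$. Then $n_0\rho\ge6\omega^{2/3}\ge1$, and $J=0$. Consequently

$$\|\mathbf w\|\le2A/m\le2\delta\omega^{1/3},\qquad\mathbb E\Delta^2\le24\delta^2\omega^{2/3}.$$

Hence $\mathrm{MSE}\le56\delta^2\omega^{2/3}$. Finally, $\mathrm{EAE}\le\sqrt{\mathrm{MSE}}$. ■

## Appendix D: Proof of Lemma 3

(a) Every saddle point is a fixed point of (8), so contraction makes the saddle point $\mathbf y^*=(\mathbf x^*,\boldsymbol\lambda^*)$ unique.

Apply (8) at $\mathbf y=(\mathbf x(\boldsymbol\lambda),\boldsymbol\lambda)$, and call the result $\mathbf y^+$. The primal part does not move, because $\mathbf x(\boldsymbol\lambda)$ maximizes $\mathcal L$ and $\mathbf D$ is diagonal. Write $\mathbf g=\mathbf g(\mathbf x(\boldsymbol\lambda))$. Price $i$, with step size $\alpha_i\le\alpha$, moves by

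$$|\min\{\lambda_i,\alpha_ig_i\}|\le\max\{1,\alpha\ell\}\,|\min\{\lambda_i,g_i/\ell\}|.$$

With $\widetilde{\boldsymbol\lambda}=[\boldsymbol\lambda-\mathbf g/\ell]^+$, we therefore have

$$(1-\beta)\|\boldsymbol\lambda-\boldsymbol\lambda^*\|\le(1-\beta)\|\mathbf y-\mathbf y^*\|_\star\le\|\mathbf y-\mathbf y^+\|_\star\le\eta\max\{1,\alpha\ell\}\|\boldsymbol\lambda-\widetilde{\boldsymbol\lambda}\|.$$

The projection satisfies $\mathbf g^T(\widetilde{\boldsymbol\lambda}-\boldsymbol\lambda)\le-\ell\|\widetilde{\boldsymbol\lambda}-\boldsymbol\lambda\|^2$. So (22) gives

$$\Gamma(\boldsymbol\lambda)\ge\Psi(\boldsymbol\lambda)-\Psi(\widetilde{\boldsymbol\lambda})\ge\tfrac\ell2\|\boldsymbol\lambda-\widetilde{\boldsymbol\lambda}\|^2.$$

The last two displays prove (4) with the stated $\chi$.

(b) We use the bounds of Appendix A. For $j<j_0$, we have $\|\mathbf p_j-\boldsymbol\lambda^*\|\le R$, and $\sum_{j<j_0}m_j\le4\sqrt\chi$. For $j\ge j_0$, we use (24) and $\gamma_j\le R2^{-(j-j_0)/2}$. Together these give

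$$\sum_jm_j\|\mathbf p_j-\boldsymbol\lambda^*\|\le11R\sqrt\chi.$$

By Lemma 2, the expected distance from the estimate to $\boldsymbol\lambda^*(\mathbf h(t_0))$ is $\mathcal O(\rho R\sqrt\chi)$. Also,

$$\mathbb E\|\boldsymbol\lambda^*(\mathbf h(t_0))-\boldsymbol\lambda^*(\mathbf h(t))\|\le2R\cdot2n_0\rho\le48\rho R\kappa.$$

This proves the EAE bound. By (25), the price error never exceeds

$$2R+2\sum_j\max_{\mathbf h}D_j\le2R(j_0+5)=\mathcal O(R\log(2\chi)).$$

Multiplying this by the EAE bound gives the MSE bound. ■

## Appendix E: Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Condition on the randomness of the algorithm, on the histories of all other links, and on the histories of the $s$ links up to slot $t-d\overline T$. By Definition 1, this determines $\mathbf x_W(t)$.

In each later slot, each of the $s$ links flips its bit independently with probability $2\varepsilon\le1/2$. So $b(t)\ne b(t-d\overline T)$ with conditional probability

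$$\pi=\tfrac12\big(1-(1-4\varepsilon)^{sd\overline T}\big),\qquad\text{where}\qquad\tfrac12\ge\pi\ge\tfrac12(1-e^{-2sdq})\ge\tfrac14\min\{1,sdq\}.$$

Both values of $b(t)$ therefore have conditional probability at least $\pi$. The vector $\mathbf x_W(t)$ is at distance at least $\|\mathbf v\|/2$ from one of $\mathbf 0$ and $\mathbf v$. ■

*Proof of Theorem 3.* We build one family of instances and then choose its parameters for each bound.

*A single line.* Take a path of nodes $0,1,\dots$, in which only node $0$ observes a link, with bit $b$. A *line* with half-length $d$ and weight $v$ has one variable $x_k\in\mathbb R$ at each node $k=0,\dots,2d-1$. The utility of each variable is $-x_k^2/2$. With $a=v/\sqrt d$, the constraints are

$$x_0\ge ab,\qquad x_k\ge x_{k-1}\quad(1\le k<2d).$$

We can take $\mu=1$, $G=2$ and $\ell=4$. With $\lambda_{2d}=0$, the dual function is

$$\Psi=\tfrac12\sum_k(\lambda_k-\lambda_{k+1})^2-ab\lambda_0.$$

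The optimum is $x_k^*=ab$ and $\lambda_k^*=ab(2d-k)$, so $\|\boldsymbol\lambda^*\|\le a(2d)^{3/2}\le3vd$.

The gap $\Gamma$ is half the sum of the squared consecutive differences of $\boldsymbol\lambda-\boldsymbol\lambda^*$. By Cauchy–Schwarz, $\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2\le2(2d)^2\Gamma$. Hence (4) holds whenever $\chi\ge16d^2$.

Lemma 4 applies to the variables with $k\ge d$, with $s=1$ and $\|\mathbf v\|=v$.

*The instance.* Take $L$ disjoint paths, each with its own link, and set $q=\rho/L$. On each path place $I$ separate lines, with

$$d_i=2^id,\qquad v_i=\frac{A}{6d_i\sqrt{IL}},\qquad i=0,\dots,I-1.$$

With $\boldsymbol\lambda^\circ=\mathbf 0$ we can take $R=A/2$, so that $GR/\mu=A$. A change of one bit moves the optimum, on its own path only, by a squared distance $2\sum_iv_i^2\le3v_0^2$. The instance thus has the required constants, and Lemma 4 applies, provided that

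$$d\sqrt L\ge\kappa,\qquad16d_{I-1}^2\le\chi,\qquad q\le\tfrac12.\tag{28}$$

*Region probability and MSE for $\omega\le1$.* Take $L=4$, $I=1$ and $d=\lfloor A/(25r)\rfloor$. Then $2d\ge A/(25r)\ge\kappa$ and $q=\rho/4\le1/4$. Also

$$v_0/2=A/(24d)>r,\qquad dq\ge\rho A/(200r).$$

Lemma 4 proves part (b).

For $r=\delta/25$ we have $d\le\kappa$, so (28) holds for every $\chi\ge64\kappa^2$. This choice gives $\mathrm{MSE}\ge(\delta/25)^2\omega/32$, which has order $\rho A\delta$.

*EAE for $\omega\le1$.* Take $L=4$, $d=\lceil\kappa\rceil\le2\kappa$ and

$$I=1+\Big\lfloor\log_2\min\Big\{\frac1\omega,\frac{\sqrt\chi}{8\kappa}\Big\}\Big\rfloor.$$

Then (28) holds, $d_iq\le1/2$ for all $i$, and $H\le I+4\le5I$. Lemma 4 gives $\Pr\{E(t)\ge v_i/2\}\ge d_i\rho/16$. The intervals $(v_i/4,v_i/2]$ are disjoint, so

$$\mathrm{EAE}=\int_0^\infty\Pr\{E(t)\ge r\}\,dr\ge\sum_{i=0}^{I-1}\frac{v_i}4\cdot\frac{d_i\rho}{16}=\frac{\rho A\sqrt I}{768}.$$

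*Both errors for $\omega\ge1$.* Take

$$I=1,\qquad L=\lceil2\omega^{2/3}\rceil\le3\omega^{2/3},\qquad d=\lceil\kappa\omega^{-1/3}\rceil\le2\kappa\omega^{-1/3}.$$

Then $q\le\omega^{1/3}/(2\kappa)\le1/2$, the other conditions of (28) hold, and $dq\ge1/3$. By Lemma 4, the error $E_l$ on path $l$ satisfies $\mathbb EE_l\ge v_0/24$. Since $E(t)\ge L^{-1/2}\sum_lE_l$,

$$\mathrm{EAE}\ge\frac{\sqrt L\,v_0}{24}=\frac A{144d}\ge\frac{\delta\omega^{1/3}}{288}.$$

Finally, $\mathrm{MSE}\ge\mathrm{EAE}^2$. ■

## Appendix F: Proof of Theorem 4

### A. Upper Bound

The allocation $\mathbf x=\mathbf 0$ satisfies every capacity constraint strictly, so (A2) holds. We can take $\mu=1/B$. The routing matrix has row and column sums at most $B$, so we can take $G=B$.

Every optimal price is at most $B$. A larger price would force all flows on its link to zero, leaving that link slack. With $\boldsymbol\lambda^\circ=\mathbf 0$, we therefore take $R=B\sqrt L$ and $A=B^3\sqrt L$.

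Let $(\mathbf x,\boldsymbol\lambda)$ and $(\mathbf x',\boldsymbol\lambda')$ be saddle points for the capacity vectors $\mathbf c$ and $\mathbf c'$. By (20) and the feasibility of $\mathbf x'$ for $\mathbf c'$,

$$\tfrac\mu2\|\mathbf x-\mathbf x'\|^2\le f(\mathbf x)-f(\mathbf x')+\boldsymbol\lambda^T(\mathbf c'-\mathbf c).$$

Adding the symmetric inequality gives

$$\mu\|\mathbf x-\mathbf x'\|^2\le(\boldsymbol\lambda-\boldsymbol\lambda')^T(\mathbf c'-\mathbf c)\le B^2\|\mathbf h-\mathbf h'\|_0.$$

So $\delta=B^3$ is admissible in (3). Then $\kappa=\sqrt L$, $\rho=Lq\le\kappa^2$ and $\omega=L^{3/2}q$. Theorem 2 gives (19).

### B. Lower Bound

For $d=2^n$ with $n\ge0$, we build a network with at most $52d^2$ links. Its optimum computes the parity of $d^2$ link bits and displays it, with unit norm, at least $d$ hops away.

*Step 1: cells.* For $k=0,\dots,n$, layer $k$ has one cell for each pair of words $(\alpha,\tau)\in\{1,2,3,4\}^{n-k}\times\{1,2\}^k$. For $k\ge1$, the four predecessors of $(\alpha,\tau)$ are obtained by appending a letter to $\alpha$ and deleting the last letter of $\tau$. Every cell below layer $n$ thus has exactly two successors.

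Each of the $d$ cells of layer $n$ is followed by its own *tail*, a path of $2d$ further cells.

Each of the $d^2$ cells $v$ of layer $0$ has an input bit $b_v$. For any other cell, let $b_v$ be the modulo-two sum of the bits of its predecessors. In layer $n$ and in the tails, $b_v$ equals the parity $b$ of all the inputs.

*Step 2: a quadratic program.* Give each cell two variables $x_v^0,x_v^1\ge0$. Minimize

$$\tfrac12\|\mathbf x\|^2+4\sum_{v\text{ in layer }0}x_v^1$$

subject to the following constraints.

For $v$ in layer $0$,

$$x_v^1\ge b_v,\qquad x_v^0+x_v^1\ge1.\tag{29}$$

For $v$ in layer $k\ge1$ with predecessors $v_1,\dots,v_4$, and for every $\sigma\in\{0,1\}^4$,

$$2x_v^{\sigma_1\oplus\sigma_2\oplus\sigma_3\oplus\sigma_4}\ge\sum_{a=1}^4x_{v_a}^{\sigma_a}-6\cdot2^{-k}.\tag{30}$$

For a tail cell $v$ with predecessor $u$, and for $\sigma\in\{0,1\}$,

$$x_v^\sigma\ge x_u^\sigma.\tag{31}$$

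We claim that the optimum has $x_v^{1-b_v}=0$, with $x_v^{b_v}=2^{-k}$ in layer $k$ and $x_v^{b_v}=1/d$ in the tails.

This point is feasible. In (30), the pattern $\sigma_a=b_{v_a}$ gives equality, and every other pattern has a nonpositive right side. Constraints (29) and (31) are immediate.

To prove optimality, let $P_k=2+\sum_{i=k}^n2^{-i}<4$, with $P_{n+1}=2$. Assign multipliers as follows, and set all the others to zero.

- In (29), the first constraint gets $P_0+4$ if $b_v=1$. The second gets $P_0$ if $b_v=0$.
- In (30), the pattern $\sigma_a=b_{v_a}$ gets $P_k/2$.
- In the $i$th cell of a tail, constraint (31) with $\sigma=b$ gets $(2d-i+1)/d$.

All these constraints are tight. For a positive variable in layer $k$, the derivative of the Lagrangian is $2^{-k}-P_k+P_{k+1}=0$. Where the linear cost is present, the extra $4$ in the multiplier cancels it. For a positive tail variable, the derivative is

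$$\frac1d-\frac{2d-i+1}d+\frac{2d-i}d=0.$$

For a zero variable the derivative is $0$, except for $x_v^1$ in layer $0$, where it is $4-P_0>0$. The Karush–Kuhn–Tucker (KKT) conditions hold, and the claim follows.

*Step 3: conversion to flow control.* Replace each variable $x$ by three flows $x,x',x''\in[0,2]$, and add the two links $x+x'\le2$ and $x+x''\le2$. On the left sides of (29)–(31), replace each term $x$ by $2-x'$, and each term $2x$ by $4-x'-x''$.

Every constraint now says that a sum of at most six distinct flows is at most a capacity in $[1,7]$. The first constraint of (29) becomes a link of capacity $2-b_v$, and we let $b_v$ be the bit of this link. The other capacities do not depend on their link states.

Give the three flows the utilities

$$16x-\tfrac16x^2,\qquad8x'-\tfrac16(2-x')^2,\qquad8x''-\tfrac16(2-x'')^2.$$

Subtract $4x$ from the first utility wherever the quadratic program has its linear cost.

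Take $x$ from Step 2, set $x'=x''=2-x$, and keep the multipliers of Step 2 as link prices. Let $y'$ and $y''$ be the total prices of the converted links that contain $x'$ and $x''$. Each total has at most one nonzero term, so both are below $8$. Give the two added links, which are tight, the positive prices

$$8+x/3-y'\qquad\text{and}\qquad8+x/3-y''.$$

The derivatives of the new Lagrangian in $x'$ and $x''$ are then zero. Let $y$ be the total price of the converted links that contain $x$. The derivative in $x$ is $-x+y'+y''-y$, less $4$ where the linear cost is present. This is the negative of the derivative computed in Step 2. The KKT conditions hold again, so this point is the optimal allocation.

The utilities are $\frac13$-strongly concave, with derivatives in $[0,16]$. A flow uses at most $2\cdot8+2=18$ links. The instance is therefore $18$-bounded.

There are fewer than $2d^2$ layer cells, each with at most $20$ links. There are $2d^2$ tail cells, each with $6$ links. The total is at most $52d^2$ links.

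*Step 4: the error.* A link of a cell carries only flows of that cell and of its predecessors. One hop therefore advances by at most one layer or one tail position.

Let $W$ consist of the flows $x_v^1$ in the last $d$ cells of all $d$ tails. These $d^2$ flows each have optimal value $b/d$, and they are at least $d$ hops from every input link. Apply Lemma 4 with $s=d^2$ and $\|\mathbf v\|=1$. If $d^3q\le1$, the MSE on this network is at least $d^3q/16$.

Choose $d$ to be the largest power of two not exceeding $\min\{q^{-1/3},\sqrt{L/52}\}$. Take $\lfloor L/(52d^2)\rfloor\ge L/(104d^2)$ disjoint copies of the network, and add unused links to reach $L$. Summing over the copies gives

$$\frac{\mathrm{MSE}}L\ge\frac{dq}{1664}\ge\frac1{3328}\min\Big\{q^{2/3},\ q\sqrt{L/52}\Big\}.\qquad■$$
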